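# Asymptotically Lossless Funnel Synthesis via LMIs for Strictly Feasible Lipschitz Uncertain Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A funnel is a time-varying set that a feedback law keeps invariant despite uncertainty. Kim and Açıkmeşe showed that finitely many linear matrix inequalities (LMIs) can certify an ellipsoidal funnel with linear feedback in continuous time. Their condition is only sufficient, and it imposes state and input constraints only at the time nodes. This paper gives a semidefinite program that certifies invariance and the constraints at all times and is also asymptotically necessary. We assume bounded polytopic constraints and data that are Lipschitz in time. The benchmark is the maximal funnel of the Lipschitz uncertainty model, over all shapes and all causal controllers. If some funnel has a positive margin, the program has a feasible funnel within Hausdorff distance $O(n/d+\sqrt\tau)$ of the maximal one at every time. Here $n$ is the state dimension, $2d$ is the polynomial degree, and $\tau$ is the time step. The constant depends only on the margin and a bound on the normalized data. For this program, the orders in $d$ and $\tau$ are both sharp. In a planar example, every ellipsoidal funnel has an entry that is exponentially small in the horizon, while LMIs of fixed order certify a fixed disc. The price is a program size exponential in the state and uncertainty dimensions.

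## 1. Introduction

A funnel specifies a set of states from which a maneuver can be completed safely under disturbances. Funnel synthesis computes this set together with its controller. Applications include motion planning [1, 2] and powered descent guidance [3].

The usual convex approach bounds the linearization remainder by a Lipschitz inequality and uses a quadratic Lyapunov function, which leads to a differential LMI (DLMI) [3, 4]. The closest work is that of Kim and Açıkmeşe [5]. They combine first-order hold (FOH) interpolation with matrix copositivity, and their Theorem 1 shows that a finite semidefinite program (SDP) yields a funnel invariant over the whole horizon. They leave constraint satisfaction between nodes to future work and give no a priori feasibility guarantee.

Related work treats constraints between nodes [6], joint trajectory design [7], and output feedback [8], still with ellipsoids. Polynomial solutions of strictly feasible time-varying SDPs with polynomial data are asymptotically optimal [9]. However, even an exact solution of the DLMI retains the conservatism of the ellipsoid, the linear gain, and the S-procedure. Section 4.1 shows that the ellipsoid alone can cost a factor exponential in the horizon.

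The set one would like to compute is the maximal stable bridge of Krasovskii and Subbotin [10]. Level-set methods approximate such sets on a grid [11], but a grid solution is not itself an invariance certificate. Occupation-measure hierarchies give outer approximations for controlled systems [12] and inner approximations for uncontrolled ones [13].

Our formulation builds on several uses of support functions. Villanueva et al. [14] give the differential inequality and the boundary feedback that we adapt in Lemma 1, and then specialize to ellipsoids. Legat and Jungers [15] derive convex controlled-invariance conditions for linear and hybrid systems. Villanueva, Müller, and Houska [16] obtain joint convexity in polytopic tubes and vertex controls in discrete time. Bayen and Henrion [17] optimize polynomial support functions by SDP. We also use the squared-kernel method of Fang and Fawzi [18] and the classical averaging of convex bodies over rotations [19].

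This paper proves a version of [5, Theorem 1] that includes the constraints at all times and has a quantitative converse. Under Assumption 1, every funnel of the uncertainty model with margin of order $n/d+\sqrt\tau$ is contained in a funnel certified by one SDP, whatever its shape and controller. The SDP needs no multiplier search. The main tool is an identity showing that a squared kernel turns any support function into a polynomial whose curvature matrix is a sum of squares of essentially the same degree. To our knowledge, the converse and its sharp rates are new.

### 1.1. Notation

Norms are Euclidean or spectral. We write $\mathbb B$ for a closed unit ball, $\mathbb S$ for the unit sphere of $\mathbb R^n$, $\oplus$ for the Minkowski sum, and $d_H$ for the Hausdorff distance. Integrals over $\mathbb S$ use the uniform probability measure. The support function of a bounded set $\mathcal S$ is $y\mapsto\sup_{x\in\mathcal S}y^\top x$.

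For a polynomial $h$, let $\hat h(y)=\|y\|h(y/\|y\|)$. On $\mathbb S$, with $\Pi_y=I-yy^\top$, define

$$
\begin{aligned}
X[h]&:=\nabla\hat h=\nabla h+(h-y^\top\nabla h)y,\\
R[h]&:=\nabla^2\hat h=\Pi_y\big(\nabla^2h+(h-y^\top\nabla h)I\big)\Pi_y .
\end{aligned}
$$

Both are polynomial in $y$ and linear in $h$. If $\hat h$ is a support function, then $X[h](y)$ is the boundary point with outward normal $y$.

## 2. Invariance of funnel

### 2.1. Nonlinear systems

Let $n\ge2$ and consider

$$
\dot x=f(t,x,u,w),\qquad x\in\mathbb R^n,\quad t\in[t_0,t_f],\tag{1}
$$

where $w(\cdot)$ is measurable with values in $\mathbb B\subset\mathbb R^{n_w}$. The map $f$ is continuous, and locally Lipschitz in $(x,u)$ uniformly in $(t,w)$. The state, terminal, and input constraint sets are

$$
\mathcal P_x=\{x: a_i^\top x\le b_i\ \forall i\},\quad
\mathcal P_f=\{x:(a_i^f)^\top x\le b_i^f\ \forall i\},\quad
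\mathcal P_u=\{u:g_j^\top u\le b_j^u\ \forall j\}.
$$

Each has finitely many unit normals. If there is no terminal constraint, take $\mathcal P_f=\mathcal P_x$.

### 2.2. Uncertainty model and its maximal funnel

Given a reference $(\bar x,\bar u)$, put $\eta=x-\bar x$, $\xi=u-\bar u$, and $\bar f=f(t,\bar x,\bar u,0)$. As in [5], write

$$
\begin{gathered}
f=\bar f(t)+A(t)\eta+B(t)\xi+F(t)w+E\,\delta\phi,\\
\delta q=C\eta+D\xi+Gw\in\mathbb R^{n_q},\qquad
|\delta\phi_i|\le\gamma_i(t)\|\delta q\|,\quad i=1,\dots,n_\phi .
\end{gathered}\tag{2}
$$

The reference is only a linearization point. It may touch the constraints and need not be dynamically feasible.

**Assumption 1.** The sets $\mathcal P_x$ and $\mathcal P_u$ are nonempty and bounded, and coordinates are scaled so that they lie in unit balls. The bounds in (2) hold on $\mathcal P_x\times\mathcal P_u\times\mathbb B$. The functions $\bar x,\bar u,\bar f,A,B,F$, and $\Gamma=\operatorname{diag}(\gamma_i)$ are Lipschitz in $t$.

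For $\theta=(s,\zeta,w)\in\Theta:=\{\pm1\}^{n_\phi}\times\mathbb B\times\mathbb B$, define the affine system

$$
f_\theta(t,x,u):=\bar f+A\eta+B\xi+Fw+E\Gamma s\,\zeta^\top\delta q
=:M_\theta(t)\,[x^\top\ u^\top\ 1]^\top .\tag{3}
$$

The box for $\delta\phi$ in (2) is the convex hull of the vectors $\Gamma s\,\zeta^\top\delta q$. Hence the convex hull of the velocities allowed by (2) is $\operatorname{conv}\{f_\theta:\theta\in\Theta\}$. We call this differential inclusion the *uncertainty model*. For a finitely supported probability measure $\pi$ on $\Theta$, let $f_\pi=\int f_\theta\,d\pi$.

Fix $L\ge1$ such that, for $\|\zeta\|,\|w\|\le2$, the matrix $M_\theta(t)$ has norm at most $L$ and is $L$-Lipschitz in each of $t,\zeta,w$. In Sections 2 and 3, $c$ denotes constants that depend only on $L$.

**Definition 1.** Nonempty sets $\mathcal S(t)$, $t\in[t_0,t_f]$, form a *stable tube with margin* $\epsilon\ge0$ if the following hold.

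1. $\mathcal S(t)\oplus\epsilon\mathbb B\subseteq\mathcal P_x$ for all $t$, and $\mathcal S(t_f)\oplus\epsilon\mathbb B\subseteq\mathcal P_f$.
2. For all $t$, $x\in\mathcal S(t)$, $\pi$, and $\omega\in\epsilon\mathbb B$, some measurable $\mathcal P_u$-valued input keeps the solution of $\dot x=f_\pi+\omega$ from $(t,x)$ in $\mathcal S(\cdot)$ until $t_f$.

The *maximal funnel* $\mathcal M(t)$ is the union of all stable tubes with margin zero. When nonempty, it is itself such a tube.

This is the stability notion of [10]. It covers every causal controller, including nonlinear controllers with memory. Indeed, suppose a controller generates constraint-satisfying trajectories for all realizations of the model. Any history can be continued with a constant $\pi$, so the closed-loop reachable sets form a stable tube.

### 2.3. Invariance condition

**Lemma 1.** *Let $r>0$. Let $h(t,y)$ and $u(t,y)$ be polynomial in $y$, with coefficients continuous and piecewise affine in $t$. Suppose that for all $y\in\mathbb S$, $\theta\in\Theta$, and $i$,*

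$$
R[h]\succeq r\Pi_y,\tag{4}
$$

$$
h(t,a_i)\le b_i,\qquad h(t_f,a_i^f)\le b_i^f,\qquad u(t,y)\in\mathcal P_u,\tag{5}
$$

$$
\partial_th(t,y)\ge y^\top f_\theta\big(t,X[h](y),u(t,y)\big),\tag{6}
$$

*where (4) and (5) hold at all times and (6) at all but finitely many. Then*

$$
\mathcal F(t):=\{x:y^\top x\le h(t,y)\ \ \forall y\in\mathbb S\}\tag{7}
$$

*has support function $\hat h(t,\cdot)$ and is a stable tube with margin zero. It is invariant for (1) under the feedback (8) below, which is continuous, Lipschitz in $x$, and $\mathcal P_u$-valued.*

*Proof.* The function $\hat h-r\|\cdot\|$ has a positive semidefinite Hessian away from the origin. It is therefore convex on segments avoiding the origin and, by continuity, on all segments. Being positively homogeneous, it is the support function of a nonempty compact convex set $\mathcal C(t)$. Thus $\mathcal F(t)=\mathcal C(t)\oplus r\mathbb B$, and (5) gives $\mathcal F(t)\subseteq\mathcal P_x$ and $\mathcal F(t_f)\subseteq\mathcal P_f$.

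Fix $u^\circ\in\mathcal P_u$, put $e=x-\operatorname{proj}_{\mathcal C(t)}x$, and define

$$
u^{\rm fb}(t,x)=u^\circ+\min\{1,\|e\|/r\}\,\big(u(t,e/\|e\|)-u^\circ\big),\tag{8}
$$

with value $u^\circ$ at $e=0$. The vector $e$ is continuous in $(t,x)$ and 1-Lipschitz in $x$, and (8) is Lipschitz in $e$. Its values are convex combinations of points of $\mathcal P_u$.

Along a closed-loop solution, the function $V(t)=\max_{y\in\mathbb S}\{y^\top x(t)-h(t,y)\}$ is absolutely continuous. If $V>0$, the maximizer is $y=e/\|e\|$, the input is $u(t,y)$, and $x=X[h](y)+Vy$. Since $X[h](y)\in\mathcal P_x$, the bounds (2) apply at that point. For almost every such $t$, inequality (6) gives

$$
\dot V=y^\top f(t,x,u(t,y),w)-\partial_th(t,y)\le L_fV,
$$

where $L_f$ is a local Lipschitz constant of $f$. By Gronwall's inequality, $V$ cannot become positive. Solutions thus stay in $\mathcal F$ and exist up to $t_f$. The same argument with $f_\pi$ in place of $f$ proves stability. ∎

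Conditions (4)–(6) are jointly convex in $(h,u)$, because $X$ and $R$ are linear and $f_\theta$ is affine.

### 2.4. Necessary condition

Let $\tau=(t_f-t_0)/N$ and $t_k=t_0+k\tau$. Every stable tube satisfies a discrete form of (6).

**Lemma 2.** *Let $\mathcal S$ be a stable tube with margin $\epsilon$, and let $p_k$ be the support function of $\mathcal S(t_k)$. For each $k<N$ there is a measurable $v_k:\mathbb S\to\mathcal P_u$ such that, for almost all $z\in\mathbb S$ and all $\theta\in\Theta$,*

$$
\frac{p_{k+1}(z)-p_k(z)}{\tau}\ge z^\top f_\theta\big(t_k,\nabla p_k(z),v_k(z)\big)+\epsilon-c\tau.\tag{9}
$$

*Proof.* We have $\epsilon\le1$ because $\mathcal P_x\subseteq\mathbb B$. Fix $x\in\mathcal S(t_k)$ and $\pi$, and apply Definition 1 with $\omega=\epsilon z$. The trajectory stays in $\mathbb B$, so its speed is at most $c$. Let $v\in\mathcal P_u$ be the mean input on $[t_k,t_{k+1}]$. Since $f_\pi$ is affine in the input,

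$$
\big\|x(t_{k+1})-x-\tau\big(f_\pi(t_k,x,v)+\epsilon z\big)\big\|\le c\tau^2 .
$$

Using $z^\top x(t_{k+1})\le p_{k+1}(z)$, we obtain

$$
\frac{p_{k+1}(z)-z^\top x}{\tau}\ge\min_{v\in\mathcal P_u}z^\top f_\pi(t_k,x,v)+\epsilon-c\tau .
$$

For almost every $z$, the function $p_k$ is differentiable at $z$. Every sequence maximizing $z^\top x$ over $\mathcal S(t_k)$ then converges to $\nabla p_k(z)$. Pass to this limit and take the supremum over $\pi$.

The payoff is affine in each of $\pi$ and $v$, and $\mathcal P_u$ is compact and convex. The minimax theorem therefore exchanges the supremum and the minimum. The minimizer of least norm is a measurable choice of $v_k(z)$. ∎

## 3. Funnel synthesis problem

### 3.1. Transformation into a finite number of LMIs

Fix $d\ge1$. Let $\Sigma$ be the cone of scalar- or matrix-valued functions on $\mathbb S$ that are finite sums of terms $P(y)P(y)^\top$, with $P$ polynomial of degree at most $d+1$. If $\psi$ is an orthonormal basis of the scalar polynomials of that degree on $\mathbb S$, these are the functions

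$$
(\psi\otimes I)^\top Z(\psi\otimes I),\qquad Z\succeq0 .
$$

Membership in $\Sigma$ is thus an LMI together with linear equations. Since $\operatorname{tr}Z$ equals the integral of the trace of the function, $\Sigma$ is closed. In particular, it is closed under integrable mixtures.

For $0<\rho\le1$, choose finite sets $\mathcal Z\subset\mathbb R^{n_q}$ and $\mathcal W\subset\mathbb R^{n_w}$ whose convex hulls lie between $\mathbb B$ and $(1+\rho)\mathbb B$. Put $\Theta_\rho=\{\pm1\}^{n_\phi}\times\mathcal Z\times\mathcal W$.

The decision variables are polynomials $h_k(y)$ and $u_k(y)$ of degree at most $2d$, for $k=0,\dots,N$. On $[t_k,t_{k+1}]$ we use the FOH

$$
h=\sigma_1h_k+\sigma_2h_{k+1},\quad u=\sigma_1u_k+\sigma_2u_{k+1},\quad
\sigma_2=1-\sigma_1=\frac{t-t_k}{\tau}.\tag{10}
$$

For $i,j\in\{k,k+1\}$ and $\theta\in\Theta_\rho$, define

$$
H^{k,\theta}_{i,j}(y)=\frac{h_{k+1}(y)-h_k(y)}{\tau}-L\tau-y^\top f_\theta\big(t_i,X[h_j](y),u_j(y)\big).
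$$

Following the copositivity test of [5, Lemma 4], we impose

$$
H^{k,\theta}_{k,k}\in\Sigma,\qquad H^{k,\theta}_{k+1,k+1}\in\Sigma,\qquad H^{k,\theta}_{k,k+1}+H^{k,\theta}_{k+1,k}\in\Sigma.\tag{11}
$$

### 3.2. Constraints

Fix $r>0$. For all nodes and constraint indices, we require

$$
R[h_k]-r\Pi_y\in\Sigma,\qquad b_j^u-g_j^\top u_k\in\Sigma,\qquad
h_k(a_i)\le b_i,\qquad h_N(a_i^f)\le b_i^f.\tag{12}
$$

**Lemma 3.** *Conditions (10)–(12) imply (4)–(6).*

*Proof.* Conditions (4) and (5) are convex and independent of time, apart from the terminal inequality. They therefore extend from the nodes to all $t$. In particular, $(X[h],u)\in\mathcal P_x\times\mathcal P_u$, as in the first paragraph of the proof of Lemma 1.

Let $\tilde f_\theta$ be obtained by FOH interpolation of $M_\theta$. The matrix error is at most $2\sigma_1\sigma_2L\tau\le L\tau/2$, so $\|f_\theta-\tilde f_\theta\|\le L\tau$ on $\mathcal P_x\times\mathcal P_u$. Dropping superscripts, on $(t_k,t_{k+1})$ we have

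$$
\partial_th-L\tau-y^\top\tilde f_\theta(t,X[h],u)
=\sigma_1^2H_{k,k}+\sigma_1\sigma_2(H_{k,k+1}+H_{k+1,k})+\sigma_2^2H_{k+1,k+1}\ge0 .
$$

This proves (6) on $\Theta_\rho$. It extends to $\Theta$ because (3) is affine in each of $\zeta$ and $w$. ∎

### 3.3. Smoothing of support functions

For the converse, we must turn the nonsmooth functions of Lemma 2 into polynomials with certificates in $\Sigma$. The first ingredient is a kernel of the kind used in [18].

**Lemma 4.** *Let $n$ be even. There is a univariate polynomial $\kappa$ of degree at most $d$ such that, for all $y\in\mathbb S$,*

$$
\int\kappa(y^\top z)^2dz=1,\qquad
\delta^2:=\int\kappa(y^\top z)^2\|y-z\|^2dz\le\frac{12n^2}{d^2}.
$$

*Proof.* Neither integral depends on $y$. The orthonormal polynomials for the law of $y^\top z$ are normalized Gegenbauer polynomials. They satisfy $sP_j(s)=\alpha_{j+1}P_{j+1}(s)+\alpha_jP_{j-1}(s)$, where [20]

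$$
4\alpha_j^2=1-\frac{(n-2)(n-4)}{(2j+n-2)(2j+n-4)}\qquad(n\ge4),
$$

and $2\alpha_j\ge1$ if $n=2$. Hence $2\alpha_j\ge1-n^2/d^2$ for $j\ge d/2$.

Let $m=\lfloor d/2\rfloor+1$, and let $\kappa$ be the normalization of $\sum_{i=1}^m\sin\frac{i\pi}{m+1}\,P_{d-m+i}$. The recurrence gives

$$
\int y^\top z\;\kappa(y^\top z)^2dz\ge\Big(1-\frac{n^2}{d^2}\Big)\cos\frac{\pi}{m+1}\ge1-\frac{n^2+2\pi^2}{d^2}.
$$

The claim follows from $\|y-z\|^2=2-2y^\top z$ and $2\pi^2\le5n^2$. ∎

Define

$$
(\mathsf Kp)(y)=\int\kappa(y^\top z)^2p(z)\,dz,\qquad T(y,z)=(y^\top z)I+yz^\top-zy^\top .
$$

The function $\mathsf Kp$ is a polynomial of degree at most $2d$. The matrix $T(y,z)$ is linear in $y$, and $T(z,z)=I$ on $\mathbb S$.

**Lemma 5.** *Let $n$ be even and let $p$ be the support function of a nonempty bounded set. Then*

$$
X[\mathsf Kp](y)=\int\kappa(y^\top z)^2\,T(y,z)\nabla p(z)\,dz,\qquad R[\mathsf Kp]\in\Sigma.\tag{13}
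$$

*Proof.* Let $\Omega$ be a fixed skew-symmetric orthogonal matrix, conjugated by a Haar-distributed element of $O(n)$. Let $\vartheta\in[0,\pi]$ be independent of $\Omega$, with the law of the angle between $y$ and $z$ under $\kappa(y^\top z)^2dz$. This law does not depend on $y$. The matrix

$$
U=\cos\vartheta\,I+\sin\vartheta\,\Omega
$$

is orthogonal. For $y\in\mathbb S$, the vector $\Omega y$ is uniform on the unit sphere of $y^\perp$. Thus $z=U^\top y$ has density $\kappa(y^\top z)^2$, and homogeneity gives

$$
\widehat{\mathsf Kp}(y)=\mathbb E\,p(U^\top y)\qquad(y\in\mathbb R^n).\tag{14}
$$

Fix $y\in\mathbb S$ and condition on $z\ne\pm y$. This determines $\vartheta$ and $\sin\vartheta\,\Omega y=\cos\vartheta\,y-z$, and hence determines $\Omega$ on its invariant plane $\operatorname{span}(y,z)$. Consequently,

$$
U=T(y,z)+\sin\vartheta\,\Omega' ,
$$

where $\Omega'$ vanishes on that plane. On the orthogonal complement, $\Omega'$ is skew-symmetric and orthogonal, and its conditional law is invariant under conjugation by $O(n-2)$.

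It follows that $\mathbb E[\Omega'\mid z]=0$. Since $p$ is Lipschitz and almost surely differentiable at $z$, we may differentiate (14). This gives $X[\mathsf Kp](y)=\mathbb E\,U\nabla p(z)$, and the first claim follows.

For $n\ge4$ and a vector $b'\ne0$ in the complement, $\Omega'b'$ is uniform on the sphere of radius $\|b'\|$ in the $(n-3)$-dimensional space orthogonal to $y,z,b'$. Hence, for $a'$ in the complement,

$$
\mathbb E[(a'^\top\Omega'b')^2\mid z]=\frac{\|a'\wedge b'\|^2}{n-3}.
$$

If $a',b'$ are the projections of arbitrary vectors $a,b$, then $\sin^2\vartheta\,\|a'\wedge b'\|^2=\|y\wedge z\wedge a\wedge b\|^2$. Therefore

$$
\mathbb E[(a^\top Ub)^2\mid z]=\big(a^\top T(y,z)b\big)^2+\frac{\|y\wedge z\wedge a\wedge b\|^2}{n-3},\tag{15}
$$

with the last term absent if $n=2$. For fixed $z$ and $b$, the right side is a sum of squares of bilinear forms in $(y,a)$.

Suppose first that $p$ is smooth away from the origin, and write $\nabla^2p(z)=\sum_lb_l(z)b_l(z)^\top$. Differentiating (14) twice gives

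$$
a^\top R[\mathsf Kp](y)\,a=\int\kappa(y^\top z)^2\sum_l\mathbb E\big[(a^\top Ub_l(z))^2\mid z\big]\,dz .
$$

By (15), $R[\mathsf Kp]\in\Sigma$. Every support function is a uniform limit on $\mathbb S$ of support functions that are smooth away from the origin [19, Section 3.4]. Since $\mathsf K$ has finite-dimensional range and $\Sigma$ is closed, the conclusion holds for all $p$. ∎

### 3.4. Problem formulation

We synthesize the funnel by solving

$$
\underset{h_k,\,u_k}{\text{minimize}}\quad J=\int(h_N-h_0)\,dy
\qquad\text{subject to (11) and (12).}\tag{16}
$$

The cost is half the mean width of the exit minus half that of the entry. It replaces the trace cost of [5], and it is defined for any tube through its support functions. Put

$$
\mu=\frac nd+\sqrt\tau+\rho+r .
$$

Choosing $\rho,r\le1/d$ gives $\mu=O(n/d+\sqrt\tau)$.

**Theorem 1.** *Let Assumption 1 hold.*

*(i) Every feasible point of (16) defines, through (7) and (10), a funnel $\mathcal F(t)\subseteq\mathcal M(t)$. Under (8), every solution of (1) starting in $\mathcal F(t_0)$ satisfies*

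$$
x(t)\in\mathcal F(t)\subseteq\mathcal P_x,\quad u(t)\in\mathcal P_u\quad\forall t\in[t_0,t_f],\qquad x(t_f)\in\mathcal P_f .
$$

*(ii) There is a constant $c_0$, depending only on $L$, with the following property. For every stable tube $\mathcal S$ with margin $\epsilon\ge c_0\mu$, some feasible point of (16) satisfies*

$$
\mathcal S(t)\subseteq\mathcal F(t)\quad\forall t\in[t_0,t_f],\qquad
\mathcal F(t_f)\subseteq\overline{\operatorname{conv}}\,\mathcal S(t_f)\oplus c_0\mu\mathbb B.\tag{17}
$$

*Proof.* Part (i) follows from Lemmas 3 and 1. For (ii), note that $\mu\le\epsilon/c_0\le1/c_0$. We take $c_0$ larger than each of the finitely many constants below, none of which depends on $c_0$. Assume first that $n$ is even.

*Step 1: averaging in time.* Take $p_k,v_k$ from Lemma 2 and let $\ell=\lceil\tau^{-1/2}\rceil$. Freeze the data after $t_f$, and for $0\le j\le\ell$ define

$$
p_{N+j}(z)=p_N(z)+(3L+1)j\tau\|z\|,\qquad v_{N+j}=u^\circ .
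$$

For large $c_0$, all these functions support subsets of $2\mathbb B$. There $\|f_\theta\|\le3L$, so (9) also holds for $N\le k<N+\ell$. For $k=0,\dots,N$, put

$$
\bar p_k=\frac1\ell\sum_{j=0}^{\ell-1}p_{k+j},\qquad
\bar v_k=\frac1\ell\sum_{j=0}^{\ell-1}v_{k+j}.
$$

Each $\bar p_k$ is a 2-Lipschitz support function, and $\bar v_k$ takes values in $\mathcal P_u$. On $\mathbb S$, each of $\bar p_k$, $\nabla\bar p_k$, and $\bar v_k$ changes by at most $4/\ell$ when $k$ increases by one.

Average (9) over the indices $k,\dots,k+\ell-1$. Replacing every time argument by $t_k$ or $t_{k+1}$ costs at most $c\ell\tau$. Changing the index of $(\nabla\bar p,\bar v)$ costs $c/\ell$, and passing from $\Theta$ to $\Theta_\rho$ costs $c\rho$. Thus, for $i,j\in\{k,k+1\}$, $\theta\in\Theta_\rho$, and almost all $z$,

$$
\frac{\bar p_{k+1}(z)-\bar p_k(z)}{\tau}-L\tau-z^\top f_\theta\big(t_i,\nabla\bar p_j(z),\bar v_j(z)\big)\ge\epsilon-c\mu.\tag{18}
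$$

*Step 2: the candidate and the inclusions.* Let $t\in[t_k,t_{k+1}]$, and let $p$ be the support function of $\mathcal S(t)$. Every point of $\mathcal S(t)$ can be continued within the tube at speed at most $c$. Hence $\bar p_{k+1}\ge p-c\ell\tau$ on $\mathbb S$, and also $\bar p_k\ge p-c\ell\tau-4/\ell$. Lemma 4 and the Cauchy–Schwarz inequality give $|\mathsf K\bar p_k-\bar p_k|\le2\delta\le c\mu$.

We can therefore choose $c_1\ge1$, depending only on $L$, such that

$$
h_k=\mathsf K\bar p_k+r_0,\qquad u_k=\mathsf K\bar v_k,\qquad r_0=c_1\mu
$$

give $h(t,\cdot)\ge p$ on $\mathbb S$. Moreover, $h_N\le p_N+c\mu$. These inequalities yield (17).

*Step 3: the constraints.* We have $r_0\ge r$, and $\Pi_y\in\Sigma$ because $a^\top\Pi_ya=\|y\wedge a\|^2$ on $\mathbb S$. Lemma 5 gives

$$
R[h_k]-r\Pi_y=R[\mathsf K\bar p_k]+(r_0-r)\Pi_y\in\Sigma .
$$

Also $b_j^u-g_j^\top u_k=\mathsf K(b_j^u-g_j^\top\bar v_k)\in\Sigma$, since it is a nonnegative mixture of squares. Finally, the margin gives $h_k(a_i)\le b_i-\epsilon+c\mu$ and $h_N(a_i^f)\le b_i^f-\epsilon+c\mu$. So (12) holds for large $c_0$.

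*Step 4: the invariance LMIs.* By (13) and the affinity of $f_\theta$,

$$
H^{k,\theta}_{i,j}(y)=\int\kappa(y^\top z)^2\,\Phi_z(y)\,dz,
$$

where

$$
\Phi_z(y)=\frac{\bar p_{k+1}(z)-\bar p_k(z)}{\tau}-L\tau
-y^\top f_\theta\big(t_i,\,T(y,z)\nabla\bar p_j(z)+r_0y,\,\bar v_j(z)\big).
$$

This is a quadratic polynomial in $y\in\mathbb R^n$. Its Hessian and its gradient at $z$ have norm at most $c$, because $\|T(y,z)\|\le3\|y\|$, $\|\nabla\bar p_j\|\le2$, and $r_0\le1$. By (18) and $T(z,z)=I$, we have $\Phi_z(z)\ge\epsilon-c\mu$.

Expanding about $z$ and using Young's inequality gives a constant $c_2$ such that

$$
\Phi_z(y)-\epsilon+c_2\mu+\frac{c_2}{\mu}\|y-z\|^2\ge0\qquad\forall y\in\mathbb R^n .
$$

A nonnegative quadratic is a sum of squares of affine functions. Multiplying by $\kappa(y^\top z)^2$ and integrating, we obtain

$$
H^{k,\theta}_{i,j}-\big(\epsilon-c_2\mu-c_2\delta^2/\mu\big)\in\Sigma .
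$$

Since $\delta^2\le12\mu^2$, the constant in parentheses is nonnegative when $c_0\ge13c_2$. Thus every $H^{k,\theta}_{i,j}$ lies in $\Sigma$, which proves (11).

*Step 5: odd $n$.* Append the decoupled state $\dot x_{n+1}=-x_{n+1}$, which does not increase $L$. The tube $\mathcal S(t)\times[-\epsilon,\epsilon]$ lies in the unit ball, since $\mathcal S(t)\subseteq(1-\epsilon)\mathbb B$. It has margin $\epsilon$ for the same constraint inequalities, and Lemma 2 and Steps 1–4 use only these properties.

Apply those steps in dimension $n+1$ and restrict to $y_{n+1}=0$. The first $n$ components of $X$ and the leading block of $R$ become those of the restricted polynomial. Sums of squares remain sums of squares. Hence (11), (12), and (17) hold in dimension $n$. ∎

**Corollary 1.** *Let Assumption 1 hold, and suppose that some stable tube has margin $\epsilon_0\ge c_0\mu$. Then (16) has a feasible funnel with*

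$$
\sup_t d_H\big(\mathcal F(t),\mathcal M(t)\big)\le 2c_0\mu/\epsilon_0 .
$$

*If $J^\star$ is the infimum of $J$ over all stable tubes, the optimal value $J_{\rm SDP}$ of (16) satisfies*

$$
0\le J_{\rm SDP}-J^\star\le5c_0\mu/\epsilon_0 .
$$

*Proof.* Let $\mathcal S^1$ have margin $\epsilon_0$, let $\mathcal S^0$ be any stable tube, and put $\lambda=c_0\mu/\epsilon_0$. The tube $(1-\lambda)\mathcal S^0\oplus\lambda\mathcal S^1$ has margin $\lambda\epsilon_0$. Its constraint inclusions follow from convexity. For stability, apply the perturbations $0$ and $\omega/\lambda$ to the two summands, with the same $\pi$, and combine their inputs.

Its sections lie within $2\lambda$ of those of $\mathcal S^0$. Theorem 1 with $\mathcal S^0=\mathcal M$ gives the first claim. For general $\mathcal S^0$, (17) gives cost at most $J(\mathcal S^0)+4\lambda+c_0\mu\le J(\mathcal S^0)+5\lambda$. The lower bound holds because every feasible funnel is a stable tube. ∎

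**Remark 1.** If (16) is infeasible, no stable tube has margin $c_0\mu$. Infeasibility thus excludes every causal controller with that margin for the uncertainty model. Infeasibility in [5, Remark 3] excludes only the chosen ellipsoidal certificate. Our converse does not concern the particular $f$ inside the model, which may admit a larger funnel.

**Remark 2.** To reach margin $\epsilon$, it suffices to take $d=O(n/\epsilon)$, $\tau$ of order $\epsilon^2$, and $\rho,r$ of order $\epsilon$. Each LMI then has order at most $n\binom{n+d+1}{n}\le n(c/\epsilon)^n$. Standard nets give $|\Theta_\rho|\le2^{n_\phi}(c/\epsilon)^{n_q+n_w}$, and the number of LMIs grows linearly with the horizon. The SDP of [5] has size polynomial in the dimensions. It remains cheaper, and it may outperform (16) at low degree.

## 4. Examples

Both examples are planar, with $t_0=0$, $\mathcal P_x=[-0.7,0.7]^2$, and

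$$
\Omega_0=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
$$

The input and $w$ do not enter the dynamics. In this section, $c$ denotes positive absolute constants.

### 4.1. Exponential loss of ellipsoidal funnels

Let $\mathcal P_f=\mathcal P_x$, let $e_1,e_2$ be the standard basis, and consider

$$
\dot x=\big(10\,\Omega_0-\tfrac25I\big)x+e_1\delta\phi,\qquad|\delta\phi|\le|x_2|.\tag{19}
$$

**Proposition 1.** *Every ellipsoidal funnel with absolutely continuous shape matrix $Q$ that is invariant for (19) and ends in $\mathcal P_f$ satisfies $\operatorname{tr}Q(0)\le2e^{-t_f/5}$. In contrast, there are $d,\rho,r,\tau_0$ and a disc about the origin, all independent of $t_f$, such that (16) has a feasible funnel containing that disc at all times whenever $\tau\le\tau_0$.*

*Proof.* Let $A_\pm=10\Omega_0-\frac25I\pm e_1e_2^\top$. Comparing widths along these two flows gives $\dot Q\succeq A_\pm Q+QA_\pm^\top$, whatever the center of the ellipsoid.

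Test the two inequalities on the vectors $(1,\pm1)$, respectively, and add them with weights $21/40$ and $19/40$. For $q=Q_{11}+Q_{22}+Q_{12}/10$, this gives

$$
\dot q\ge-\tfrac45q+(Q_{11}-Q_{22})+\big(2Q_{22}+Q_{12}/10\big)=q/5 .
$$

The first claim follows from $\frac{19}{20}\operatorname{tr}Q\le q\le\frac{21}{20}\operatorname{tr}Q$ and $\operatorname{tr}Q(t_f)\le0.98$.

For the second claim, use polar coordinates $(\varrho,\varphi)$ and write $\delta\phi=\varsigma x_2$ with $|\varsigma|\le1$. Then

$$
\dot\varrho/\varrho=-\tfrac25+\varsigma\sin\varphi\cos\varphi,\qquad
\dot\varphi=10-\varsigma\sin^2\varphi .
$$

Define $g$ by $g(0)=0$ and $10g'=1/\pi-|\sin\varphi\cos\varphi|$. It is periodic, and $|g'|\le1/(10\pi)$. The function $W=\varrho e^{g(\varphi)}$ satisfies

$$
\dot W/W\le-\frac25+\frac1\pi+\frac1{10\pi}<-\frac1{25}.
$$

A small sublevel set of $W$ is therefore a stable tube with a positive margin independent of $t_f$. The constant $L$ is also independent of $t_f$, so Theorem 1(ii) applies. ∎

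The first claim covers every solution of the SDP in [5], for any mesh and any multipliers.

### 4.2. Sharpness of the rates

Let $\dot x=\Omega_0x$, $t_f=1$, and $\mathcal P_f=[-\frac14,\frac14]^2$. The maximal funnel is the rotating square $\mathcal M(t)=e^{(t-1)\Omega_0}\mathcal P_f$. The tube $(t/8)\mathbb B$ has margin $1/8$, so Corollary 1 applies for small $\mu$.

**Proposition 2.** *For this example, every feasible point of (16) satisfies*

$$
\chi:=\max_kd_H\big(\mathcal F(t_k),\mathcal M(t_k)\big)\ge c\,\big(1/d+\sqrt\tau\big).
$$

*Proof.* Regard support functions as functions of the angle, with Fourier coefficients $p^{(j)}$. Define a seminorm and a quadratic form by

$$
[p]^2=\sum_{|j|\ge2}(j^2-1)|p^{(j)}|^2,\qquad
\mathcal A(p)=\frac12\int_0^{2\pi}p\,(p+p'')=\pi\big((p^{(0)})^2-[p]^2\big).
$$

For a planar convex body, $\mathcal A(p)$ is the area, and $p+p''$ is a nonnegative measure whose mass is the perimeter $2\pi p^{(0)}$ [19].

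Let $m_k$ support $\mathcal M(t_k)$. We have $|h_k-m_k|\le\chi\le1$, and both perimeters are at most $2\pi$. Thus $|\mathcal A(h_k-m_k)|\le2\pi\chi$, and

$$
[h_k-m_k]^2\le3\chi.\tag{20}
$$

Each $m_k$ is a shift of $\frac14(|\cos|+|\sin|)$. Hence $|m_k^{(j)}|=1/(\pi(j^2-1))$ for nonzero multiples $j$ of $4$. Since $h_k^{(j)}=0$ for $|j|>2d$, inequality (20) gives $\chi\ge c/d$.

For the time step, put $\Delta_k=h_{k+1}-h_k$. Invariance under a rotation makes the area and the perimeter of $\mathcal F(t)$ nondecreasing. The quadratic $a(s)=\mathcal A(h_k+s\Delta_k)$ therefore has $a'(1)\ge0$, and

$$
a(1)-a(0)=a'(1)-\mathcal A(\Delta_k)\ge\pi\big([\Delta_k]^2-(\Delta_k^{(0)})^2\big).
$$

The total increase in area is at most $c\chi$. The numbers $\Delta_k^{(0)}$ are nonnegative and sum to at most $2\chi$. Summing over $k$ yields

$$
\sum_k[\Delta_k]^2\le c\chi.\tag{21}
$$

For $s=\ell\tau\le1$, the Fourier coefficients of the square give

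$$
[m_{k+\ell}-m_k]^2\ge\frac1{2\pi^2}\sum_{i\ge1}\frac{\sin^2(2is)}{i^2}=\frac{s(\pi-2s)}{2\pi^2}\ge\frac s{20}.
$$

If $960\chi>1$, the proposition is immediate. Otherwise, take $\ell=\lceil960\chi N\rceil\le N$. By (20) and the triangle inequality, $[h_{k+\ell}-h_k]^2\ge s/80$.

By the Cauchy–Schwarz inequality, each block of $\ell$ steps contributes at least $1/(80N)$ to the sum in (21). There are at least $N/(2\ell)$ disjoint blocks, so $\chi\ell\ge c$. Thus $\chi(960\chi N+1)\ge c$, which gives $\chi\ge c/\sqrt N=c\sqrt\tau$. ∎

## 5. Conclusion

For Lipschitz uncertainty models with bounded polytopic constraints and data Lipschitz in time, one finite SDP certifies invariance and constraint satisfaction in continuous time. When some funnel has a positive margin, its feasible funnels approach the maximal funnel at rate $O(n/d+\sqrt\tau)$. The constant depends only on the margin and $L$, and the orders in $d$ and $\tau$ are sharp for this SDP. It remains open whether the factor $n$ is necessary, and whether sparsity in the dynamics can reduce the exponential size.
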